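# The Error Probability of Long Raptor Codes at Constant Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $q$-ary Raptor codes of growing length under maximum likelihood decoding at a fixed absolute overhead. The output degrees are bounded, a positive fraction of them exceeds two, and the outer rate has a positive limit. It is shown that, whatever the outer codes, every limit of the failure curve is a mixture of shifted copies of the curve of the linear random fountain code, an infinite shift being allowed. If the outer codes have few low-weight dual codewords and degrees one and two are not too frequent, then the shift, given that it is finite, is Poisson. Its mean is explicit and depends on the outer code only through the rate. If moreover the minimum distance is linear (and some degree is odd, in the binary case), an erasure-channel criterion decides, apart from a boundary case, whether the shift is finite with probability one or a linear overhead is needed.

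## I. Introduction

A fountain code [1] turns $k$ source symbols into an unlimited stream of output symbols, so that a receiver can decode after collecting slightly more than $k$ of them. The usual benchmark is the linear random fountain code, whose output symbols are uniformly random linear combinations over $\mathbb F_q$. For large $k$, it is decoded from $k+\delta$ symbols with probability tending to

$$S(\delta)=\prod_{i>\delta}(1-q^{-i}).$$

Raptor codes [2] replace these dense combinations by an outer code followed by a sparse Luby Transform (LT) code [3]. Under maximum likelihood (ML) decoding they are operated at an overhead $\delta$ of a few symbols.

In [4] simulations showed that Raptor codes can then perform very close to the benchmark, and in [5] the failure probability of a standardized binary code was modelled empirically as $0.85\cdot0.567^\delta$. In [6] an upper bound was derived for an arbitrary outer code from its weight enumerator. It was found to be tight in simulations, with the exception of the smallest overheads. In [7] lower bounds based on joint enumerators and an error exponent analysis were added. These bounds do not determine the failure probability at small $\delta$. In particular, they leave open how much of the failure curve the choice of the outer code can change there.

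Related results exist for random matrices. The limit $S(\delta)$ is universal for matrices with independent entries, provided that the columns have at least logarithmic weight [8]–[10]. Laws of the same type were obtained in [11] for Laplacians of random regular graphs. For random matrices with prescribed degree distributions, the normalized rank was determined in [12], and a full rank condition for rectangular matrices was given in [13]. These results do not allow an arbitrary deterministic outer code.

In this paper the limit of the failure probability at fixed $\delta$ is studied for deterministic outer codes, under the standing assumptions of Section II. Theorem 1 shows that an outer code can only produce a random shift of the benchmark curve. Theorem 2 identifies the finite shifts as Poisson, under conditions on the dual code and on the two lowest degrees. Under a further minimum distance and parity condition, Theorem 3 gives the exact limit outside a boundary case. It also covers codes for which the bound of [6] is exponentially large. To the best of our knowledge, no such limit was known for Raptor codes with bounded degrees.

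Several known ideas are used: exposing the last columns one at a time [9], the Hoeffding decomposition [14], the counting of cycles formed by equations with two unknowns [15], and the Chen–Stein identity [16]. The auxiliary Lemma 3 adapts the interpolation method of [17] and the pinning technique of [12]. A normalized rank formula for a perturbed ensemble also serves as a starting point in [13].

Section II introduces the notation. Sections III, IV and V present the three theorems. Section VI gives examples and Section VII concludes.

## II. Preliminaries

We consider a sequence of Raptor codes over a fixed field $\mathbb F_q$, with $(h,k)$ linear outer codes $\mathcal C$ and $h\to\infty$. A codeword $\mathbf v\in\mathcal C$ produces the received symbols $\mathbf v\mathbf g_1,\mathbf v\mathbf g_2,\dots$, where the columns $\mathbf g_i\in\mathbb F_q^h$ are independent. To generate a column, a degree $j$ is drawn from $\Omega^{(h)}(x)=\sum_{j=1}^{d_{\max}}\Omega^{(h)}_jx^j$. Then $j$ distinct positions are chosen uniformly and filled with independent uniform nonzero elements. Throughout, $d_{\max}$ is fixed and

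$$k/h\to R>0,\qquad \Omega^{(h)}\to\Omega,\qquad \Omega_1+\Omega_2<1. \tag{1}$$

Let

$$K_m=\{\mathbf v\in\mathcal C:\mathbf v\mathbf g_1=\dots=\mathbf v\mathbf g_m=0\},\qquad N_m=\dim K_m .$$

The probability of ML decoding failure is $\mathsf P_{\mathsf F}(\delta)=\Pr\{N_{k+\delta}>0\}$. A function $P$ is a *limit curve* if, along some subsequence, $\mathsf P_{\mathsf F}(\delta)\to P(\delta)$ for every integer $\delta\ge0$. Every subsequence has a further subsequence with a limit curve.

A *dependency* among the first $m$ columns is a vector $\mathbf x\in\mathbb F_q^m$ with $\sum_i x_i\mathbf g_i\in\mathcal C^\perp$. The dependencies form a space of dimension $D_m=N_m-k+m$, which is nondecreasing in $m$. Column $m$ belongs to the support of a dependency if and only if $K_m=K_{m-1}$.

For a word $\mathbf v$ of Hamming weight $\omega h$, put $z=z(\mathbf v)=1-q\omega/(q-1)$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Averaging over its coefficient, a chosen position $i$ contributes to $\mathbb E\chi(\mathbf v\mathbf g)$ a factor $1$ if $v_i=0$, and $-1/(q-1)$ otherwise. These factors have mean $z$ over $i$. Comparing with sampling with replacement gives

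$$\varphi(\mathbf v):=\mathbb E\chi(\mathbf v\mathbf g)=\Omega^{(h)}(z)+O(1/h). \tag{2}$$

By orthogonality of characters, for any subspace $K$,

$$\Pr\{\mathbf v\mathbf g=0\}=\frac{1+(q-1)\varphi(\mathbf v)}q,\qquad p(K):=\Pr\{\mathbf g\perp K\}=\frac1{|K|}\sum_{\mathbf v\in K}\varphi(\mathbf v). \tag{3}$$

Put $\epsilon_h=h^{-1/(16d_{\max})}$. A subspace is *balanced* if all its nonzero words have $|z|\le\epsilon_h$. A nonzero word is *persistent* if $\omega\le\epsilon_h$. When $q=2$ and $\Omega$ has only even degrees, words with $\omega\ge1-\epsilon_h$ are also called persistent. A persistent word satisfies $\Pr\{\mathbf v\mathbf g=0\}=1-o(1)$.

## III. Limits of the Error Probability

The following theorem makes no assumption on the structure of the outer code.

**Theorem 1.** *Consider a sequence of Raptor codes satisfying (1). For every limit curve $P$ there are numbers $w_d\ge0$ with $\sum_{d\ge0}w_d\le1$ such that*

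$$P(\delta)=1-\sum_{d=0}^{\delta}w_d\,S(\delta-d)\qquad\text{for all }\delta\ge0. \tag{4}$$

*Proof.* Passing to a further subsequence, we may assume that

$$w_d(L)=\lim_{h\to\infty}\Pr\{K_{k-L}\text{ is balanced and }N_{k-L}=L+d\}$$

exists for all $d\ge0$ and $L\ge1$. Fix $L$ and condition on $K=K_{k-L}$, whose dimension is $L+d$ for some $d\ge0$. If $d>\delta$, decoding fails. If $K$ contains a persistent word, that word survives the remaining $L+\delta$ columns with probability $1-o(1)$, and decoding again fails.

By Lemma 1 in the Appendix, outside an event of probability $o(1)$ the only other case is that $K$ is balanced and $d\le\delta$. The restriction of a column to $K$ is a random linear functional with Fourier coefficients $\varphi(\mathbf v)$, $\mathbf v\in K$. By (2) its law is within total variation distance $o(1)$ of the uniform law. Now $L+\delta$ uniform functionals on a space of dimension $L+d$ have trivial common kernel with probability

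$$\prod_{i=\delta-d+1}^{L+\delta}(1-q^{-i})=\frac{S(\delta-d)}{S(L+\delta)}.$$

Hence, for every $L$,

$$S(L+\delta)\,(1-P(\delta))=\sum_{d=0}^\delta w_d(L)S(\delta-d).$$

This system is triangular with diagonal $S(0)>0$, and $S(L+\delta)\to1$ as $L\to\infty$. Therefore each $w_d(L)$ has a limit $w_d$, and (4) holds. The inequality $\sum_d w_d(L)\le1$ passes to the limit. ∎

Thus, in the limit, the overhead needed for decoding is distributed as that of the linear random fountain code plus an independent loss. The loss equals $d$ with probability $w_d$ and is infinite with the remaining probability. For instance, if $q=2$, the first symbol of overhead at least doubles the limiting probability of success.

## IV. Case of Outer Codes with Few Low-Weight Dual Codewords

Let $B(\tau)=\sum_lB_l\tau^l$ be the weight enumerator of $\mathcal C^\perp$. We use two conditions.

- **(A1)** $\sqrt h\,\Omega_1^{(h)}\to\gamma\in[0,\infty)$, and $a:=2R\Omega_2<1$.
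- **(A2)** There are constants $\kappa,\tau_0>0$ such that $B(\tau)\le\exp(\kappa h\tau^3)$ for $0\le\tau\le\tau_0$ and all large $h$.

Condition (A2) holds if the dual distance is at least $ch$ for some $c>0$, since then $B(\tau)\le1+q^h\tau^{ch}\le1+\tau^3$ for small $\tau$.

It also holds for a parity-check matrix with bounded row and column weights in which every combination of $r\ge1$ rows with nonzero coefficients has weight at least $\max\{3,cr\}$. Indeed, a combination splits into connected sets of rows with disjoint supports, and there are at most $h\Delta^r$ connected sets of size $r$, for a constant $\Delta$. Thus $\ln B(\tau)\le h\sum_{r\ge1}(q\Delta)^r\tau^{\max\{3,cr\}}=O(h\tau^3)$.

**Theorem 2.** *Consider a sequence of Raptor codes satisfying (1), (A1) and (A2), and let*

$$\lambda=\frac{-\ln(1-a)-a}{2(q-1)}+\frac{R^2\gamma^2}{2(1-a)}. \tag{5}$$

*For every limit curve $P$ there is $\theta\in[0,1]$ such that*

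$$P(\delta)=1-\theta\sum_{d=0}^\delta e^{-\lambda}\frac{\lambda^d}{d!}\,S(\delta-d)\qquad\text{for all }\delta\ge0. \tag{6}$$

*Proof.* With the notation of the previous proof, it suffices to show that $d\,w_d=\lambda w_{d-1}$ for $d\ge1$. Fix $d$, $L$ and $\ell_0$, and put $m=k-L$. For $i\in\{m-1,m\}$, let $E_i$ be the event that $K_i$ is balanced and has dimension $L+d$. Then $\Pr\{E_m\}\to w_d(L)$ and $\Pr\{E_{m-1}\}\to w_{d-1}(L+1)$. On $E_m$ we have $D_m=d$.

Regard the columns of degree two as edges on the $h$ positions. A *circuit* is either a linearly dependent cycle of $\ell\ge2$ edges, or a path of $n\ge0$ edges together with two columns of degree one, one at each end. Each circuit is the support of a dependency. Let $Z$ count the circuits with at most $\ell_0$ columns among the first $m$ columns. On $E_m$ we have $Z\le q^d$. We evaluate $\mathbb E[Z\mathbf 1_{E_m}]$ in two ways.

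*Dependencies of large weight.* Let $\eta>0$ and $r>1$ be given by Lemma 2 in the Appendix. Since the columns are exchangeable, the probability that $E_m$ occurs and some dependency has weight above $\eta h$ is at most

$$\frac m{\eta h}\Pr\{E_m,\ K_m=K_{m-1}\}\le\eta^{-1}\mathbb E[\mathbf 1_{E_{m-1}}p(K_{m-1})]\le\eta^{-1}q^{-L}+o(1),$$

where (2) and (3) were used. By Lemma 2, a dependency with weight in $(\ell_0,\eta h]$ exists with probability $O(r^{-\ell_0})+o(1)$.

*Dependencies of bounded weight.* Consider configurations of boundedly many columns, of degrees $j_1,\dots,j_\ell$, that cover $l$ prescribed positions and cover every other position either not at all or at least twice. There are $O(h^\ell)$ choices of columns and at most $(\sum_i j_i-l)/2$ other covered positions. A given support of size $j$ has probability $O(h^{-j})$, and $O(h^{-3/2})$ if $j=1$. The expected number of configurations is therefore

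$$O\big(h^{-l/2-\sum_{i:\,j_i\ge3}(j_i-2)/2}\big). \tag{7}$$

When $l=0$, requiring some position to be covered three times or more gives a further factor $h^{-1/2}$.

Taking $\tau=h^{-1/3}$ in (A2) gives $B_l=O(h^{l/3})$. Apply (7) to the supports of the nonzero dual codewords, and then with $l=0$. With probability $1-o(1)$, every dependency of weight at most $\ell_0$ has $\sum_ix_i\mathbf g_i=\mathbf 0$, uses only degrees one and two, and covers each of its positions exactly twice. Its support is then a disjoint union of circuits, each of which carries one such relation up to a scalar.

Two distinct circuits with a common column cover some position at least three times. So, with probability $1-o(1)$, the circuits counted by $Z$ are also disjoint. Outside all the exceptional events above, $Z=D_m$ on $E_m$. We conclude that

$$\mathbb E[Z\mathbf 1_{E_m}]=d\Pr\{E_m\}+O\big(q^d(q^{-L}+r^{-\ell_0})\big)+o(1). \tag{8}$$

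*Closing a circuit.* Among the first $m-1$ columns, let $U_n$ count the paths of $n\ge1$ edges. Let $Q_n$ count the pairs formed by a column of degree one and a path of $n\ge0$ edges starting at its position. Then

$$U_n/h\to a^n/2,\qquad Q_n/\sqrt h\to R\gamma a^n\qquad\text{in }L^2.$$

The means follow by direct counting. In the second moments, pairs without a common column contribute at most the squared mean. The other pairs form connected configurations and contribute $O(h)$ and $O(\sqrt h)$, respectively.

If column $m$ lies in a circuit, then $\mathbf 1_{E_m}=\mathbf 1_{E_{m-1}}$. An edge joining the ends of a path makes the resulting cycle dependent with probability $1/(q-1)$. By exchangeability, the cycles of length $\ell$ contribute to $\mathbb E[Z\mathbf 1_{E_m}]$ the amount

$$\frac m\ell\cdot\frac{\Omega_2^{(h)}}{(q-1)\binom h2}\,\mathbb E[U_{\ell-1}\mathbf 1_{E_{m-1}}]=\frac{a^\ell}{2\ell(q-1)}\Pr\{E_{m-1}\}+o(1).$$

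Letting column $m$ be one of the two ends, the circuits built on a path of $n$ edges contribute

$$\frac m2\cdot\frac{\Omega_1^{(h)}}h\,\mathbb E[Q_n\mathbf 1_{E_{m-1}}]=\frac{R^2\gamma^2a^n}2\Pr\{E_{m-1}\}+o(1).$$

Summed over all $\ell\ge2$ and $n\ge0$, the coefficients give $\lambda$. Compare with (8), let $h\to\infty$, and then let $L,\ell_0\to\infty$. This yields $d\,w_d=\lambda w_{d-1}$. ∎

Hence, at a given rate, an outer code satisfying (A2) acts on the limit curve only through the single number $\theta$.

## V. Case of Outer Codes with Linear Minimum Distance

To determine $\theta$, let $f_h(x)$ be $1/h$ times the expected dimension of the subcode of $\mathcal C$ that vanishes at $\lfloor xh\rfloor$ independent uniform positions. Up to $o(1)$, this is the normalized equivocation of $\mathcal C$ over an erasure channel with erasure probability $e^{-x}$. We add two conditions.

- **(A3)** The minimum distance of $\mathcal C$ is at least a positive constant times $h$. If $q=2$, then $\Omega_j>0$ for some odd $j$.
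- **(A4)** The functions $f_h$ converge pointwise to a function $f$.

Since $|f_h(x)-f_h(y)|\le|x-y|+1/h$, condition (A4) always holds along a subsequence, $f$ is continuous, and the convergence is uniform on bounded sets.

For a degree distribution $\Lambda$ and $\alpha\in[0,1]$, define

$$b_\Lambda(\alpha)=1-\Lambda(\alpha)-(1-\alpha)\Lambda'(\alpha),\qquad \Phi_\Lambda(\alpha)=f(R\Lambda'(\alpha))-R\,b_\Lambda(\alpha).$$

Convexity of $\Lambda$ gives

$$b_\Lambda(\alpha)\ge1-\Lambda(\beta)-(1-\beta)\Lambda'(\alpha)\qquad\text{for all }\beta\in[0,1], \tag{9}$$

with equality at $\beta=\alpha$.

**Theorem 3.** *Consider a sequence of Raptor codes satisfying (1) and (A1)–(A4).*

*(i) If $\Phi_\Omega(\alpha)<0$ for all $\alpha\in(0,1)$, then for every $\delta\ge0$, with $\lambda$ as in (5),*

$$\lim_{h\to\infty}\mathsf P_{\mathsf F}(\delta)=1-\sum_{d=0}^\delta e^{-\lambda}\frac{\lambda^d}{d!}\prod_{i>\delta-d}(1-q^{-i}). \tag{10}$$

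*(ii) If $\Phi_\Omega(\alpha)>0$ for some $\alpha\in(0,1)$, then $\mathsf P_{\mathsf F}(\lfloor ck\rfloor)\to1$ for some $c>0$.*

*Proof.* By Lemma 3 in the Appendix, $\mathbb EN_k/h\to\max_{[0,1]}\Phi_\Omega$. Changing one column changes $N_k$ by at most one, so $\operatorname{Var}N_k\le k$ by the Efron–Stein inequality. As $N_{k+\delta}\ge N_k-\delta$, part (ii) follows.

For part (i), Lemma 3 only gives $\mathbb EN_k=o(h)$. We must show that $N_k$ is bounded in probability. The idea is that replacing columns by columns of degree two would make a large kernel grow at linear speed, which Lemma 3 forbids.

Use the subscript $t$ for the degree distribution $(1-t)\Omega^{(h)}(x)+tx^2$, and let $\Lambda$ be its limit. Since $\Omega_1=0$, we have $\Omega'(0)=0$ and $\Lambda'(1)\le\Omega'(1)$. So for each $\alpha$ there is $\beta\in[0,1]$ with $\Omega'(\beta)=\Lambda'(\alpha)$, and (9) gives

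$$\Phi_\Lambda(\alpha)\le\Phi_\Omega(\beta)+Rt\,(\beta^2-\Omega(\beta)).$$

The function $\Phi_\Omega$ is continuous and negative on $(0,1)$, while $\beta^2-\Omega(\beta)$ vanishes at $0$ and $1$. Hence Lemma 3 gives

$$\lim_{h\to\infty}\mathbb E_tN_k/h=o(t)\qquad\text{as }t\to0. \tag{11}$$

For $n\ge1$ put $u_t(n)=\Pr_t\{N_k\ge n\}$. Differentiating the product measure and using exchangeability,

$$\partial_tu_t(n)=k\,\mathbb E_t\big[\mathbf 1\{N_{k-1}=n\}\,(p_1-p_0)(K_{k-1})\big]. \tag{12}$$

By (A3), $|z|$ is bounded away from $1$ for all but at most two codewords. These are the zero word and, for $q=2$, a possible word whose distance from the all-one vector is less than half the minimum distance. For every other codeword, (1) and $\Omega_1^{(h)}=O(h^{-1/2})$ give

$$z^2-\Omega^{(h)}(z)\ge\big(1-\Omega^{(h)}_1-\Omega^{(h)}_2\big)z^2(1-|z|)-\Omega_1^{(h)}|z|\ge2c_1z^2-O(1/h)$$

with a constant $c_1>0$. Also $\varphi_t(\mathbf v)\le2z^2+O(1/h)$. By (2) and (3), every subcode $K$ of dimension $n$ therefore satisfies

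$$p_1(K)-p_0(K)\ge c_1p_t(K)-O(q^{-n}+1/h). \tag{13}$$

Let $t\le t_0$, with $t_0$ and $\eta$ from Lemma 2. If $N_k=n$, there are $q^n$ dependencies. By Lemma 2 and Markov's inequality, the probability that $N_k=n$ and all of them have weight at most $\eta h$ is $O(q^{-n})$. Exchangeability then gives

$$\mathbb E_t[\mathbf 1\{N_{k-1}=n\}p_t(K_{k-1})]=\Pr_t\{N_k=n,\ K_k=K_{k-1}\}\ge\eta\Pr_t\{N_k=n\}-O(q^{-n}).$$

Combining this with (12) and (13), and setting $c_2=c_1\eta$, we obtain

$$\partial_tu_t(n)\ge c_2k\,[u_t(n)-u_t(n+1)]-O(kq^{-n}+1),$$

uniformly in $n\ge1$ and $t\le t_0$.

Let $\Pi_t$ be Poisson with mean $c_2kt$. When $\mathbb E\,u_t(n+\Pi_t)$ is differentiated, the derivative of the Poisson law cancels the term in square brackets. Thus

$$\frac{d}{dt}\mathbb E\,u_t(n+\Pi_t)\ge-O\big(kq^{-n}e^{-c_2kt(1-1/q)}+1\big).$$

Integrating and applying Markov's inequality,

$$u_0(n)\le\Pr\{\Pi_t<c_2kt/2\}+\frac{2\,\mathbb E_tN_k}{c_2kt}+O(q^{-n}+t).$$

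Let $h\to\infty$ and then $t\to0$. By (11), $\limsup_h\Pr\{N_k\ge n\}=O(q^{-n})$.

By (A3) there are no persistent codewords for large $h$. Since $D_{k-L}\le D_k=N_k$, Lemma 1 gives $\sum_{d<n}w_d(L)\ge1-O(q^{-n})$, uniformly in $L$. Hence $\sum_dw_d=1$. Every limit curve is thus given by (6) with $\theta=1$, which proves (10). ∎

Theorem 3 does not determine $\theta$ when $\Phi_\Omega\le0$ has a zero in $(0,1)$. Theorem 2 still applies in that case.

We have $q^n(1-S(n))\le1/(q-1)$, with convergence to this value as $n\to\infty$. By dominated convergence, the right side of (10) is asymptotic to $e^{(q-1)\lambda}q^{-\delta}/(q-1)$ as $\delta\to\infty$. For $\gamma=0$, the ratio to the benchmark therefore tends to $e^{-a/2}/\sqrt{1-a}$, whatever the field size.

## VI. Numerical Results

This section evaluates the limits for binary codes whose outer code is drawn from the uniform parity-check ensemble of rate $R<1$. With probability tending to one, such a code has dimension $k$ and linear minimum and dual distances. Its function $f_h$ converges in probability to $f(x)=\max\{0,e^{-x}-1+R\}$. Theorem 3 therefore applies to the ensemble average.

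Since $b_\Omega>0$ on $(0,1)$, the sign of $\Phi_\Omega$ there is that of

$$\Psi(\alpha)=e^{-R\Omega'(\alpha)}-1+R-R\,b_\Omega(\alpha).$$

### A. Constant Output Degree

For $\Omega(x)=x^3$ we have $\lambda=0$. The function $\Psi$ is the one that defines the 3-XORSAT threshold $R^*\approx0.918$ [13, Example 1.3]. The limit is exactly the benchmark $1-S(\delta)$ for $R<R^*$, and it is $1$ for $R>R^*$. At $R=0.9$, by contrast, the ensemble bound of [6] exceeds $e^{0.004h}$ for large $h$, owing to the codewords of weight about $0.085h$.

### B. A Modified R10 Distribution

Moving the degree-one mass of the R10 distribution used in [6] to degree three gives

$$\Omega(x)=0.4590x^2+0.2208x^3+0.1134x^4+0.1113x^{10}+0.0799x^{11}+0.0156x^{40}.$$

Take $R=7/8$, so that $a\approx0.803$ and $\lambda\approx0.411$. We have $\Psi(0)=0$ and $\Psi'(\alpha)=R\Omega''(\alpha)[1-\alpha-e^{-R\Omega'(\alpha)}]$. It thus suffices that $G(\alpha)=-\ln(1-\alpha)-R\Omega'(\alpha)$ be positive on $(0,1)$.

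The Taylor coefficients of $G(\alpha)/(1-\alpha)$ are negative only at orders 10 to 18. These total about $-2.59$, whereas orders 1 to 9 total about $3.67$. So $G(\alpha)/(1-\alpha)^2$ has positive coefficients from order one on, and (10) applies.

| $\delta$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Benchmark $1-S(\delta)$ | 0.711 | 0.422 | 0.230 | 0.120 | 0.061 | 0.031 |
| Limit (10) | 0.809 | 0.538 | 0.316 | 0.172 | 0.090 | 0.046 |
| Empirical model [5] | 0.850 | 0.482 | 0.273 | 0.155 | 0.088 | 0.050 |

The last row is given only for comparison. It concerns the finite-length standardized code, which our theorems do not cover.

## VII. Conclusions

We have studied long Raptor codes with bounded degrees under ML decoding at constant overhead. Under (1), the outer code can only shift the curve of the linear random fountain code by a random, possibly infinite, amount. Under (A1) and (A2), the finite shifts are Poisson and are caused by short circuits of output symbols of degree one and two. Under (A3) and (A4) as well, and outside a boundary case, the erasure performance of the outer code decides between the exact curve (10) and a linear overhead.

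## Appendix

The first lemma is the main step in the proof of Theorem 1.

**Lemma 1.** *Assume (1), fix $L$ and $n$, and let $m=k-L$. With probability $1-o(1)$, either $N_m>n$, or $K_m$ is balanced, or $K_m$ contains a persistent word.*

*Proof.* We compare two ways of drawing two further columns: independently, or with a common position. A bounded symmetric function of all the columns can hardly distinguish the two, whereas a kernel word of atypical weight does.

Fix $j\ge3$ with $\Omega_j>0$. Let $\mu$ be the law of a column, and let $\mu_i$ be its law given that it has degree $j$ and covers position $i$. Put

$$\bar\mu=\frac1h\sum_i\mu_i,\qquad \rho=\frac1h\sum_i\mu_i\otimes\mu_i,\qquad\rho_0=\bar\mu\otimes\bar\mu .$$

The laws $\rho$ and $\rho_0$ have the same marginals. With respect to $\mu\otimes\mu$, the density of $\rho_0$ is $O(1)$. The density of $\rho$ is $O(h)$ and vanishes unless the two supports meet, an event of probability $O(1/h)$. So the density of $\rho-\rho_0$ has $L^2$ norm $O(\sqrt h)$.

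Choose an integer $T\in[h^{1/4},2h^{1/4}]$ with $\Pr\{N_m=T+1\}=O(h^{-1/4})$, and let $X=\min\{N_{m+2},T\}$. Let $\psi(\mathbf g,\mathbf g')$ be the expectation of $X$ given that the last two columns are $\mathbf g,\mathbf g'$. Put

$$\psi_2(\mathbf g,\mathbf g')=\psi(\mathbf g,\mathbf g')-\mathbb E[X\mid\mathbf g_{m+1}=\mathbf g]-\mathbb E[X\mid\mathbf g_{m+2}=\mathbf g']+\mathbb EX .$$

The variables $\psi_2(\mathbf g_s,\mathbf g_t)$, $s<t\le m+2$, are pairwise orthogonal. As $X$ is symmetric, each has inner product $\mathbb E\psi_2^2$ with $X$. Bessel's inequality gives $\binom{m+2}2\mathbb E\psi_2^2\le T^2$. By the Cauchy–Schwarz inequality,

$$\int\psi\,d(\rho-\rho_0)=\int\psi_2\,d(\rho-\rho_0)=O(T/\sqrt h)=O(h^{-1/4}). \tag{14}$$

We now compute the same difference conditionally on $K=K_m$. If $N_m\ge T+2$, then $X$ is constant and the difference is zero. If $N_m=T+1$, it has absolute value at most one. If $N_m\le T$, then

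$$X=N_m-\mathbf 1\{\mathbf g\not\perp K\}-\mathbf 1\{\mathbf g'\not\perp K\}+\mathbf 1\{\mathbf g|_K,\ \mathbf g'|_K\text{ are nonzero and proportional}\},$$

and only the last term contributes. For a line $\xi$ in the space of linear functionals on $K$, let $\mu_i(\xi)$ be the $\mu_i$-probability that $\mathbf g|_K$ spans $\xi$. The difference is then

$$V(K)=\sum_\xi\operatorname{Var}_i\mu_i(\xi)\ge0,$$

where $i$ is uniform. By (14) and the choice of $T$,

$$\mathbb E[V(K_m)\mathbf 1\{N_m\le T\}]=O(h^{-1/4}). \tag{15}$$

Let $\mathbf v\in K$ with $\dim K\le n$. The probability $\mu_i\{\mathbf v\mathbf g\ne0\}$ is the sum of $\mu_i(\xi)$ over the at most $q^n$ lines that do not annihilate $\mathbf v$. Its variance over $i$ is thus at most $q^nV(K)$. As in (2),

$$\mu_i\{\mathbf v\mathbf g=0\}=\frac{1-z^{j-1}}q+z^{j-1}\mathbf 1\{v_i=0\}+O(1/h).$$

Hence

$$z^{2j-2}\,\omega(1-\omega)\le q^nV(K)+O(1/h).$$

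If $|z|>\epsilon_h$ and $\epsilon_h<\omega<1-\epsilon_h$, the left side exceeds $h^{-1/8}$ for large $h$. By (15), the probability that $N_m\le n$ and $K_m$ contains such a word is $O(h^{-1/8})$.

It remains to exclude words with $\omega\ge1-\epsilon_h$ when they are not persistent. In that case (1) gives $\Omega(-1/(q-1))<(q-1)^{-2}$. By (2) and (3), such words have $\Pr\{\mathbf v\mathbf g=0\}\le(1-c)/(q-1)$ for a constant $c>0$. There are $e^{o(h)}$ possible sets of zero positions. Each belongs to at most $(q-1)^k$ codewords, as is seen on an information set. The expected number of these words in $K_m$ is at most $e^{o(h)}(q-1)^L(1-c)^m\to0$. ∎

The next lemma is used in Theorems 2 and 3.

**Lemma 2.** *Assume (1), (A1) and (A2). There are constants $\eta,t_0,c>0$ and $r>1$ such that, for $m\le k$ and $\ell_0\ge0$, the expected number of dependencies with weight in $[\ell_0,\eta h]$ is at most $c\,r^{-\ell_0}+o(1)$. This holds uniformly for the degree distributions $(1-t)\Omega^{(h)}(x)+tx^2$ with $0\le t\le t_0$.*

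*Proof.* Let $\mathbf v$ be uniform in $\mathcal C$. The law of a column is invariant under multiplication by nonzero scalars. By orthogonality of characters, the expected number of dependencies of weight $\ell$ is

$$Y_\ell=\binom m\ell(q-1)^\ell\,\mathbb E\,\varphi(\mathbf v)^\ell .$$

The MacWilliams identity [18] reads $\mathbb Ee^{shz}=M^hB(\tau)$, where

$$M=\frac{e^s+(q-1)e^{-s/(q-1)}}q,\qquad\tau=\frac{e^s-e^{-s/(q-1)}}{qM}.$$

Since $B(\tau)\le B(|\tau|)$, condition (A2) gives, for small $|s|$,

$$\ln\mathbb Ee^{shz}\le\frac{hs^2}{2(q-1)}+O(h|s|^3).$$

As $a<1$, we can choose $\varepsilon>0$ and $r>1$ with $2r(R+\varepsilon)(\Omega_2+\varepsilon)<1-\varepsilon$. For a small constant $z_0>0$, the Chernoff bound with $s=\pm(q-1)y$ gives

$$\Pr\{|z|\ge y\}\le2e^{-(1-\varepsilon)(q-1)hy^2/2},\qquad0\le y\le z_0. \tag{16}$$

By (A1), $\Omega_1^{(h)}|z|\le\varepsilon z^2/2+O(1/h)$. If $z_0$ and $t_0$ are small, then (2) gives $|\varphi|\le(\Omega_2+\varepsilon)z^2+O(1/h)$ for $|z|\le z_0$ and large $h$. Integrating (16), we find that

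$$\mathbb E\big[e^{r(q-1)m|\varphi|}\,\mathbf 1\{|z|\le z_0\}\big]=O(1).$$

Use $y^\ell/\ell!\le r^{-\ell}e^{ry}$ when $|z|\le z_0$, and $|\varphi|\le1$ otherwise. This gives

$$Y_\ell\le O(r^{-\ell})+\binom m\ell(q-1)^\ell\Pr\{|z|>z_0\}.$$

The last probability is exponentially small in $h$. For small $\eta$, the second terms therefore sum to $o(1)$ over $\ell\le\eta h$. ∎

The last lemma is used in Theorem 3. Its proof follows the adaptive interpolation of [17], where the case without an outer code is treated.

**Lemma 3.** *Suppose that $k/h\to R$, that (A4) holds, and that the degree distributions converge to a distribution $\Lambda$ on $\{1,\dots,d_{\max}\}$. Then $\mathbb EN_k/h\to\max_{[0,1]}\Phi_\Lambda$.*

*Proof.* By a coupling that changes $o(h)$ columns on average, we may take the degree distribution to be $\Lambda$. Let $K(m,s)$ be the subspace of $K_m$ that vanishes at $s$ further independent uniform positions, called pins. Let $F(m,s)$ be its expected dimension. Let $A(m,s)$ be the fraction of positions at which it vanishes identically, and let $\bar\alpha(m,s)=\mathbb EA(m,s)$. Both $A$ and $\bar\alpha$ are nondecreasing in $s$, and

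$$F(m,s)-F(m,s+1)=1-\bar\alpha(m,s),\qquad F(m,s)-F(m+1,s)=1-\mathbb E\,p(K(m,s)).$$

A column is orthogonal to a subspace if the subspace vanishes on its whole support. If it is orthogonal in any other way, then at some position of the support the subspace does not vanish, but does so once the other positions of the support are pinned. Hence

$$-O(1/h)\le\mathbb E\,p(K(m,s))-\mathbb E\Lambda(A(m,s))\le d_{\max}\,[\bar\alpha(m,s+d_{\max})-\bar\alpha(m,s)]+O(1/h). \tag{17}$$

Let $W=\lceil h^{2/3}\rceil$ and $m,s=O(h)$. Let $Y$ be $1/W$ times the expected loss of dimension caused by $W$ more pins, given $K(m,s)$. Then $Y\le1-A(m,s)$ and $\mathbb EY\ge1-\bar\alpha(m,s+W)$. Both dimensions involved have variance $O(h)$ by the Efron–Stein inequality. Therefore

$$\mathbb E\,[A(m,s)-\bar\alpha(m,s+W)]_+\le\mathbb E|Y-\mathbb EY|=O(h^{-1/6}). \tag{18}$$

Extend $F$ to real $s$ by linear interpolation, and put $\bar\alpha(m,s)=\bar\alpha(m,\lfloor s\rfloor)$. Write

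$$e(m,s)=\bar\alpha(m,s+2W)-\bar\alpha(m,s)+h^{-1/6}.$$

Combining (17) with Jensen's inequality for the lower estimate and with (18) for the upper estimate, we get, for $0\le y\le d_{\max}$,

$$F(m+1,s)-F(m,s+y)=\Lambda(\bar\alpha)-1+(1-\bar\alpha)y+O(e(m,s)),\qquad\bar\alpha=\bar\alpha(m,s). \tag{19}$$

Let $s_k$ be uniform on $[0,h^{5/6}]$, and set $s_{m-1}=s_m+\Lambda'(\alpha_m)$ for $m=k,\dots,1$. We use two choices: a constant $\alpha_m=\alpha$, and $\alpha_m=\bar\alpha(m-1,s_m)$. In both, the increment is a nondecreasing function of $s_m$. So the map $s_k\mapsto s_m$ does not shrink distances, and $s_m$ has density at most $h^{-5/6}$. Since

$$\int_0^\infty[\bar\alpha(m-1,s+2W)-\bar\alpha(m-1,s)]\,ds\le2W,$$

we have $\mathbb E\,e(m-1,s_m)=O(h^{-1/6})$.

By (9), the main term of (19) at $(m-1,s_m)$ with $y=\Lambda'(\alpha_m)$ is at least $-b_\Lambda(\alpha_m)$, with equality for the second choice. Sum over $m$ and use that $F$ is 1-Lipschitz in $s$. This gives

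$$\mathbb EN_k\ge\mathbb E\Big[F\Big(0,\sum_m\Lambda'(\alpha_m)\Big)-\sum_mb_\Lambda(\alpha_m)\Big]-O(h^{5/6}),$$

with equality up to $O(h^{5/6})$ for the second choice.

The first choice yields $\liminf\mathbb EN_k/h\ge\Phi_\Lambda(\alpha)$ for every $\alpha$. For the second, pick $\alpha^*$ with $k\Lambda'(\alpha^*)=\sum_m\Lambda'(\alpha_m)$. Inequality (9) with $\beta=\alpha^*$ gives $\sum_mb_\Lambda(\alpha_m)\ge k\,b_\Lambda(\alpha^*)$. Hence $\limsup\mathbb EN_k/h\le\max\Phi_\Lambda$. ∎
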